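# A Classification of Hidden Dynamics for Off-Policy Evaluation under History-Dependent Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

Which hidden dynamics make off-policy evaluation exponentially hard? We answer this for POMDPs assembled, stage by stage, from any library of finite-state transition and observation mechanisms in which observations can be switched off. Under action coverage alone, the sample complexity is either polynomial in the horizon and inverse accuracy or exponential in the horizon. A structural condition on the library determines which. The polynomial bound holds for all history-dependent loggers and targets, with no revealing or state-coverage assumption. It covers reversible dynamics and persistent latent types under arbitrary sensors. Every hard library is already hard for two models that differ only in their initial law or only in their terminal observation. We also classify libraries containing resets under the coverage conditions of Zhang and Jiang (2025). There, evaluation is polynomial exactly when every hidden difference is soon observable or forgotten. Otherwise the library contains a version of the corridor of Jajoo (2026).

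## 1 Introduction

In off-policy evaluation (OPE), episodes from a logging policy are used to estimate the value of a target policy. When the state is hidden and both policies use history, importance weighting costs exponentially many episodes in the horizon $H$. Jajoo (2026) showed that this cost can survive strong coverage and revealing conditions. In that example, one action holds a hidden bit and the others reset it.

An example does not locate the boundary of tractability. There could be other mechanisms of hardness, or natural classes of intermediate complexity. We determine the boundary for classes defined by what a single action may do.

**Contributions.** We prove two dichotomies. The first assumes only action coverage. It shows that the tractable libraries are those whose long-term memory is a permutation of finitely many *lanes*, with any other memory readable and writable in a short window. The second adds belief coverage and identifies *detectability* as the exact condition. For deterministic dynamics, two-state dynamics, and dynamics with a waiting action, the first criterion becomes fully explicit.

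**Relation to prior work and scope.** Zhang and Jiang (2025) prove polynomial bounds under belief coverage with either single-step revealing, or multi-step revealing and a memoryless logger. Jajoo (2026) and Luo et al. (2026) show that the remaining case is exponential. Luo et al. also give a sufficient condition based on value representations shared by all candidates. Hu and Wager (2023) obtain polynomial rates under one-step mixing, allowing persistent unit types, for memoryless policies. Zhu and Lu (2026) use smoothness and forgetting. Kwon et al. (2024) reduce evaluation in latent MDPs to boundedly many checkpoints, using specially segmented logging policies. These works give sufficient conditions or particular hard families. To our knowledge, none gives a classification.

Our results are statistical, and our models may vary with the stage. The polynomial's degree depends on the library and on action coverage, and we do not optimize it. Borrowed proof ideas are credited where they are used.

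## 2 Three small examples

**Hold and reset.** The state is a bit, which each action keeps or overwrites. It is observed only at the end. Two models with different initial bits disagree about the policy that always holds, but their logs agree after any reset. This is the construction of Jajoo (2026).

**Hold and swap.** Replace the resets by a flip. The initial bit is now never forgotten, and sensors may be arbitrarily weak. Nevertheless, OPE is polynomial (Corollary 4.3). Whatever the logger has done, a few actions can undo it.

**A shift with a parity sensor.** The state consists of the last two tosses of a fair coin, and each transition appends a toss. One action reports the parity of the new state, and the other reports nothing. The terminal observation is the last toss.

Let two models differ in the newer of the two initial tosses. A target that always asks for the parity recovers that toss by adding all its observations modulo two. One missing report destroys this information, so the uniform logger's laws are at total variation distance $2^{-H}$. Yet the state is uniform after two steps under every policy. The underlying failure of filter stability is of the kind found by Kaijser (1975).

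Thus fast mixing is neither necessary nor sufficient for tractability.

## 3 Setup and structural conditions

Fix the state set $[S]$. We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm.

A *move* is a finite family $B=(B_o)_o$ of nonnegative $S\times S$ matrices whose sum $T_B$, its *kernel*, is column-stochastic. The entry $B_o(s',s)$ is the probability of going from $s$ to $s'$ and emitting $o$. *Muting* $B$ gives the move with kernel $T_B$ and one blank observation. A *reset* is a muted move that sends all states to one state.

A *library* $\mathcal L$ is any nonempty set of moves, possibly infinite. A *block* assigns a move of $\mathcal L$ to each stage and action. An $\mathcal L$-POMDP has three parts:

- an entry action $a_0$, which draws $s_1\sim\mu_{a_0}$;
- a block of $H\ge2$ stages;
- a terminal bit $Y$ with mean $\rho(s_{H+1})$.

The entry laws and $\rho$ are unrestricted. Candidate models share their horizon and action set. Policies may use the whole observable history, and $P_M^\pi$ denotes the trajectory law. The return is a known $[0,1]$-valued function of the trajectory.

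**Coverage.** We use the conditions of Zhang and Jiang (2025). The logger $\pi_b$ has *action coverage* $C_A$ if every action always has probability at least $1/C_A$. Let $b_h$ be the law of $s_h$ given the history before $a_h$. *Belief coverage* $C_H$ means
$$\Sigma_h:=\mathbb E^{\pi_b}[b_hb_h^\top]\succeq I/C_H\qquad(h\in[H]).$$
Let $U_h(f,s)$ be the logger's probability of the future $f=(a_h,o_h,\dots,Y)$ given $s_h=s$, with zero rows omitted. Put
$$\Gamma_h^p=\operatorname{diag}(p)\,U_h^\top\operatorname{diag}(U_hp)^{-1}U_h .$$
The *revealing* constants $C_F$ and $\widetilde C_F$ bound $\|(\Gamma^p_h)^{-1}\|$ for $p=\mathbf 1$ and for $p$ the law of $s_h$, respectively.

**What a block retains and shows.** For an action–observation transcript $w$ of a block, let $B(w)$ be the product of its matrices. Let $\pi(w)$ be the product of its action probabilities. Define
$$\operatorname{Ret}(x)=\max_\pi\sum_w\pi(w)\|B(w)x\|,\qquad V(\varphi,x)=\max_\pi\sum_w\pi(w)|\varphi^\top B(w)x|,$$
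and $\operatorname{Obs}(x)=V(\mathbf 1,x)$. If $x$ is a difference of initial laws, $\operatorname{Obs}$ measures how much of it a transcript can show. $\operatorname{Ret}$ measures how much the transcript and final state together can retain.

**Definition 3.1 (Detectable library).** $\mathcal L$ is *detectable* if for every $A$ there are $k,K\ge1$ such that every block with $k$ stages and $A$ actions satisfies
$$\operatorname{Ret}(x)\le K\operatorname{Obs}(x)+\tfrac12\|x\|\tag{3.1}$$
for all $x\in\mathbb R^S$.

This is a controlled, quantitative form of detectability in filtering (van Handel, 2009). Uniform single-step revealing implies it, and so does uniform forgetting.

**Definition 3.2 (Regular library).** A *lane system* is a nonempty family of disjoint nonempty sets of states, called lanes, such that:

- each kernel sends each lane into a single lane;
- for some $k_0$ and $r$, every product of at least $k_0$ kernels maps the lanes onto exactly $r$ lanes.

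$\mathcal L$ is *regular* if it has a lane system for which the following holds. For every $A$ there are $k,K\ge1$ such that every block with $k$ stages and $A$ actions has these properties.

1. **Absorption.** From every state, every policy ends in a lane with probability at least $1/2$.
2. **Reading.** Inequality (3.1) holds for every $x$ supported on one lane.
3. **Writing.** For all distributions $x,y$ on the same lane and all $\varphi$,
$$V(\varphi,x)\le K\,V(\varphi,y)+\|\varphi\|_\infty/(2S^2).$$

Different lanes need not be distinguishable or well covered.

## 4 Main results

For two models and a logger, put
$$\Delta_b=\operatorname{TV}(P_M^{\pi_b},P_{M'}^{\pi_b}),\qquad \Delta_*=\max_\pi\operatorname{TV}(P_M^{\pi},P_{M'}^{\pi}).$$
Thus $\Delta_*$ is their largest disagreement in value over targets and returns. A *hard family* gives, for all sufficiently large $H$, two $\mathcal L$-POMDPs and a logger with
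$$\Delta_b\le e^{-cH},\qquad \Delta_*\ge c .$$
Here $c>0$, the number of actions, and $C_A$ do not depend on $H$.

**Theorem 4.1 (Dichotomy under action coverage).** *Let $\mathcal L$ be closed under muting.*

*(i) If $\mathcal L$ is regular, then for every $C_A$ there is $c=c(\mathcal L,C_A)$ such that*
$$\Delta_*\le H^c\,\Delta_b^{1/c}$$
*for every horizon, every pair of $\mathcal L$-POMDPs, and every history-dependent logger with action coverage $C_A$.*

*(ii) Otherwise $\mathcal L$ has a hard family with the uniform logger. Each pair differs only in its entry laws or only in $\rho$.*

**Theorem 4.2 (Dichotomy under belief coverage).**

*(i) Let $\mathcal L$ be detectable, with constants $k,K$ for the given number of actions. If the logger has action coverage $C_A$, and belief coverage $C_H$ in $M$, then for every integer $j\ge1$,*
$$\Delta_*\le (H+1)\,C_H\left(2^{-j}+4K\,C_A^{jk+1}\Delta_b\right).$$

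*(ii) If $\mathcal L$ contains all resets and is not detectable, it has a hard family with $C_H=2S$ and $C_F=\widetilde C_F=2$ in both models. Each pair differs only in its entry laws. The logger remembers only its last action.*

For a set $\mathcal T$ of kernels, let $\mathcal L(\mathcal T)$ allow *arbitrary sensors*. Its moves are all $B_o=D_oT$ with $T\in\mathcal T$ and nonnegative diagonal matrices $D_o$ summing to $I$.

**Corollary 4.3 (Explicit cases).**

*(a) If all kernels are deterministic, $\mathcal L(\mathcal T)$ is regular exactly when all sufficiently long compositions have the same image size. In that case $\Delta_*\le H^c\Delta_b$.*

*(b) Suppose the states are partitioned into types that every kernel permutes. Suppose also that, in every kernel, columns of the same type are within total variation $1-\eta$, for a fixed $\eta>0$. Then $\mathcal L(\mathcal T)$ is regular.*

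*(c) If $\mathcal T$ contains the identity, $\mathcal L(\mathcal T)$ is regular exactly when all its kernels are permutations.*

*(d) If $S=2$, $\mathcal L(\mathcal T)$ is regular exactly when all its kernels are permutations or $\sup_{T\in\mathcal T}|\det T|<1$.*

Appendix A proves Theorem 4.2, Appendices B and C prove Theorem 4.1, and Appendix D proves the corollary.

### 4.1 Proof outline

**Cutting one lane.** On a single lane, a long adaptive experiment can be replaced by a bounded signed combination of simple ones. Each reads the state, plays fixed actions, and writes the state back. The coefficients depend on the lane and the model, which the data may not identify.

**Cutting all lanes.** Divide the experiment into one segment for each lane of either model. Let $\widetilde G_i$ be a replacement of segment $G_i$ that is valid on lane $i$. Then $\prod_i(G_i-\widetilde G_i)$ nearly vanishes on every lane. Expanding it expresses the experiment through less adaptive ones, with coefficients common to both models. After $O(\log H)$ rounds, only boundedly many windows of logarithmic length remain.

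**Using the logger.** Between these windows, a bounded number of forced actions corrects the logger's effect on the lanes. The importance weights are therefore polynomial.

**Hardness.** A semigroup argument produces either a lane system or a hold-and-reset pair. Given lanes, a failure of any of the three properties gives a signal that the target preserves and that repeated muting destroys.

## 5 The estimator and its sample complexity

Given a finite class $\mathcal M$ of $\mathcal L$-POMDPs containing the true model, select a maximum-likelihood candidate and report its value. The logger's probabilities cancel in likelihood ratios, so they need not be known.

**Proposition 5.1.** *Let $0<\epsilon,\delta<1$ and $C_A\ge2$. With probability $1-\delta$, this estimator is $\epsilon$-accurate for all targets simultaneously, given*

- *$(H/\epsilon)^{O(1)}\log(|\mathcal M|/\delta)$ episodes under Theorem 4.1(i);*
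- *$K^2(HC_H/\epsilon)^{O(k\log C_A)}\log(|\mathcal M|/\delta)$ episodes under Theorem 4.2(i).*

*For a hard family, there are a target and a return for which accuracy $c/3$ with probability $3/4$ requires at least $e^{cH}/2$ episodes, for every estimator.*

*Proof.* Apply Markov's inequality to the square root of the likelihood ratio. A candidate at logged distance $\Delta_b$ from the truth has at least the true likelihood with probability at most $(1-\Delta_b^2)^{n/2}$. By a union bound, the selected model has $\Delta_b^2\le2\log(|\mathcal M|/\delta)/n$ with probability $1-\delta$. Substitute this into the theorems, taking $j=\lceil\log_2(2(H+1)C_H/\epsilon)\rceil$ in the second.

For a hard pair, take a policy and event attaining $\Delta_*$, and let the return be the event's indicator. An accurate estimator distinguishes the models with error at most $1/4$. Hence $n\Delta_b\ge1/2$. ∎

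The target can announce this event through one extra final action, making the return an ordinary one-step reward.

## 6 Discussion

Under action coverage, every hard library is hard for one of two reasons. Either the log loses an initial difference, as in Jajoo's corridor, or it fails to expose a terminal difference, as in a combination lock. Logger memory does not move this boundary: the upper bound allows every covering logger, and the lower bound uses the uniform one.

With resets and belief coverage, only the corridor remains. Behavior-marginal revealing makes no additional such library tractable.

We do not classify libraries that satisfy neither closure hypothesis. We also leave open whether regularity is decidable for general finite libraries.

## A Proof of the dichotomy under belief coverage

### A.1 Two consequences of the definition

**Lemma A.1.** *If (3.1) holds on all blocks of length $k$ with $A$ actions, then on such blocks of length $jk$,*
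$$\operatorname{Ret}(x)\le2K\operatorname{Obs}(x)+2^{-j}\|x\|.$$
*The same holds with hypothesis and conclusion restricted to vectors supported on one lane.*

*Proof.* Let subscript $j$ refer to the first $jk$ stages. Apply (3.1) to $B(w)x$ for each transcript $w$ of length $(j-1)k$. This gives $\operatorname{Ret}_j\le K\operatorname{Obs}_j+\frac12\operatorname{Ret}_{j-1}$. By the triangle inequality, $\operatorname{Obs}_j$ is nondecreasing in $j$. Finally, if $x$ lies on one lane, so does each $B(w)x$. ∎

**Lemma A.2.** *Let $\gamma=2^{-H}$. Suppose a block of length $H$ violates (3.1) at $x$ with $K=1/\gamma$. Then there are entry laws $\mu,\mu'$ and a common $\rho$ giving $\Delta_*\ge1/(8S)$. Their difference $z=\mu-\mu'$ is supported within the support of $x$ and has $\operatorname{Obs}(z)\le2\gamma$.*

*Proof.* Normalize $\|x\|=1$. Then $\frac12<\operatorname{Ret}(x)\le1$ and $|\mathbf 1^\top x|\le\operatorname{Obs}(x)\le\gamma$. Put $z=x-(\mathbf 1^\top x)e_s$ with $s$ in the support of $x$. This vector has sum zero and norm at most two, so it is a difference of distributions. It satisfies $\operatorname{Obs}(z)\le2\gamma$ and $\operatorname{Ret}(z)\ge1/4$. Some state $t$ therefore has $V(e_t,z)\ge1/(4S)$. Take $\rho=e_t$. ∎

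### A.2 Proof of Theorem 4.2(i)

Put $L=jk$. If $L>H$, importance weighting gives the claim, so assume $L\le H$. Treat entry as stage $0$, with a single state.

Let $x(\tau)$ and $x'(\tau)$ be the unnormalized state vectors of $M$ and $M'$ after a history $\tau$, without policy factors. Set $b_h(\tau)=0$ if $\tau$ is impossible in $M$. Define
$$\Lambda_h=\sum_\tau\pi_b(\tau)\,x'(\tau)\,b_h(\tau)^\top\Sigma_h^{-1},\qquad\Lambda_0=1 .$$
The weight $g_z(\tau)=b_h(\tau)^\top\Sigma_h^{-1}z$ satisfies $|g_z|\le C_H\|z\|$ and
$$\sum_\tau\pi_b(\tau)g_z(\tau)x(\tau)=z,\qquad\sum_\tau\pi_b(\tau)g_z(\tau)x'(\tau)=\Lambda_hz.\tag{A.1}$$
In particular, $\|\Lambda_h\|\le C_H$.

Start $M$ at $z$ and $M'$ at $z'$ in stage $h$. Let $D_h^m(z,z')$ be the maximum over policies of the $\ell_1$ distance between their signed transcript laws over $m$ stages. Let $D_h$ be the same quantity for the whole future, including $Y$. Both are seminorms in $(z,z')$. By (A.1) and importance weighting over $m$ stages,
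$$D_h^m(z,\Lambda_hz)\le2C_A^mC_H\Delta_b\|z\|.\tag{A.2}$$
The same bound holds for $D_h$ when $m$ stages remain.

Let $E_h=\max_sD_h(e_s,\Lambda_he_s)$. Then $E_0=2\Delta_*$ and $E_{H-L+1}\le2C_A^LC_H\Delta_b$. For $h\le H-L$, fix a state $s$ and an action, with moves $B,B'$ in the two models. Put
$$r_o=B'_o\Lambda_he_s-\Lambda_{h+1}B_oe_s .$$
We have $\sum_o\|r_o\|\le2C_H$. By the triangle inequality and (A.2),
$$\sum_oD^L_{h+1}(0,r_o)\le D_h^{L+1}(e_s,\Lambda_he_s)+\sum_oD^L_{h+1}(B_oe_s,\Lambda_{h+1}B_oe_s)\le4C_A^{L+1}C_H\Delta_b .$$
Lemma A.1 in $M'$ gives $D_{h+1}(0,r_o)\le2KD^L_{h+1}(0,r_o)+2^{-j}\|r_o\|$. Splitting off the first stage and using $\sum_o\|B_oe_s\|=1$, we obtain
$$E_h\le E_{h+1}+8KC_A^{L+1}C_H\Delta_b+2^{1-j}C_H .$$
Summing over $h$ proves the bound. ∎

### A.3 Proof of Theorem 4.2(ii)

For some fixed $A$ and every $H$, there is a block to which Lemma A.2 applies. Add the $S$ resets as actions. At entry, the original actions use $\mu$ or $\mu'$, and reset $s$ uses $e_s$.

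We adapt the logger of Jajoo (2026). With probability $\theta=1/(64S^2)$ it acts uniformly. Otherwise it repeats its previous action if that was a reset, and chooses a uniform reset if not. Thus $C_A=(A+S)/\theta$.

**Information.** A first reset, to $s$, after transcript $w$ turns the signed state vector into $(\mathbf 1^\top B(w)z)e_s$. Each possible time of the first reset therefore contributes at most $\operatorname{Obs}(z)$ to the $\ell_1$ distance, and a reset at entry contributes nothing. Episodes without a reset have probability at most $\theta^H$. Hence $\Delta_b\le H\gamma+\theta^H$.

**Belief coverage.** By symmetry, the previous action is reset $s$ with probability at least $1/(2S)$. The belief is then $e_s$, so $\Sigma_h\succeq I/(2S)$.

**Revealing.** Let $\mathcal E_s$ be the event that $a_h$ is reset $s$. The action $a_h$ is the reset to the current state with probability at least $1-2\theta$. Therefore $U_h(\mathcal E_s,s)\ge1-\xi$, where $\xi=4S\theta=1/(16S)$.

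For either choice of $p$, the matrix $\Gamma_h^p$ is column-stochastic and $\sum_{s'}p_{s'}\le2Sp_s$. Cauchy–Schwarz over the futures in $\mathcal E_s$ gives
$$\Gamma_h^p(s,s)\ge\frac{p_s\,U_h(\mathcal E_s,s)^2}{\sum_{s'}p_{s'}U_h(\mathcal E_s,s')}\ge\frac{(1-\xi)^2}{1+2S\xi}\ge\frac34 .$$
So $\|I-\Gamma_h^p\|\le1/2$, and the inverse has norm at most two. ∎

## B Complete proof of the upper bound for regular libraries

Constants in $O(\cdot)$ depend only on $\mathcal L$ and $C_A$. There are at most $C_A$ actions. An *$N$-combination* is a linear combination whose coefficients have total absolute value at most $N$. Products act from right to left.

### B.1 Tests

A *word* $u$ is a fixed action sequence on an interval of stages. It has a kernel $T_u$ and induces a map $f_u$ on lanes. Suppose $f$ is the map of a word of length at least $k_0$, and $b,a$ are maps of words just before and just after it. Constancy of the image size gives
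$$\operatorname{Im}(fb)=\operatorname{Im}f,\qquad a\text{ is injective on }\operatorname{Im}f.\tag{B.1}$$

A *test* on an interval $I$ chooses actions using private randomness and observations made within $I$. It then outputs a weight in $[-1,1]$. We identify it with its operator
$$G(s',s)=\mathbb E[\text{weight}\cdot\mathbf 1\{\text{final state }s'\}\mid\text{initial state }s].$$
The set $\mathcal K(I)$ of these operators is compact, convex and symmetric. Its elements have norm at most one and include every $T_u$. Products of tests on adjacent intervals are tests. Moreover,
$$V(\varphi,x)=\max_{G\in\mathcal K(I)}\varphi^\top Gx,\qquad\|Gx\|\le\operatorname{Ret}(x).$$

Let $f$ be the map of some word on $I$. A test is *pure with map $f$* if its weight vanishes unless its actions have lane map $f$.

**Lemma B.1 (Splitting).** *In a system with $d$ states, every test on a union of two adjacent intervals is a sum of at most $d^2$ products of tests on them. For a partition into $O(1)$ intervals, every test is a sum of $O(1)$ products of pure tests. If the original test is pure with map $f$, the maps in each product compose to $f$.*

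*Proof.* Among the tests on the second interval, choose a basis $G_i''$ of their span with maximal absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every test there has coordinates in $[-1,1]$.

Given the first interval's transcript and randomness, write the continuation as $\sum_ic_iG''_i$. Let $G_i'$ run the first interval as before and output $c_i$. Then $G=\sum_iG_i''G_i'$.

For the pure version, first split the weight according to the lane maps on the two intervals. Then choose the basis among pure tests with the prescribed map. Induct on the number of intervals. ∎

**Lemma B.2 (Short windows).** *There is $K_1=O(1)$ with the following property. For every $\alpha\in(0,1/2]$ there is $L$, with $k_0\le L=O(\log(1/\alpha))$, such that on every interval of length $L$:*

- **(P1)** *From any state, any policy ends in a lane with probability at least $1-\alpha$.*
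- **(P2)** *For every word $u$ and lane $c\in\operatorname{Im}f_u$, there is a distribution $y(u,c)$ on $c$ such that $\|T_uz-(\mathbf 1^\top z)y(u,c)\|\le\alpha\|z\|$ whenever $z$ lies on a lane mapped to $c$.*
- **(P3)** *For every test $G$, state $s$ and lane $c$, some test $P$ satisfies $|e_s^\top Gz-K_1\mathbf 1^\top Pz|\le\alpha\|z\|$ for all $z$ on $c$.*
- **(P4)** *Let $G$ be a test, let $z$ lie on a lane $c$ with $\|z\|\le1$, and let $y$ be a distribution on $c$. Then some test $Q$ satisfies $\|Gz-K_1Qy\|\le\alpha$.*

*Proof.* Take $K_1=2S^2K$ and $L=2jk$, where $j$ is least with $jk\ge k_0$ and $2^{1-j}\le\alpha$. Iterating absorption gives (P1).

For (P2), apply Lemma A.1 to the block whose actions all use the muted moves of a given word. There $\operatorname{Obs}(z)=|\mathbf 1^\top z|$. So any $jk$ kernels shrink zero-sum vectors on a lane by a factor $2^{-j}$. By (B.1), the first half of $u$ sends all lanes in $f_u^{-1}(c)$ to one lane. The corresponding columns of $T_u$ are therefore within $2^{1-j}$ of each other. Take one of them as $y(u,c)$.

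For (P3), Lemma A.1 gives $e_s^\top Gz\le K_1\max_P\mathbf 1^\top Pz+\alpha\|z\|$ for all $z$ on $c$. The right side is the support function of the sum of $K_1\mathbf 1^\top\mathcal K$ and the $\ell_\infty$ ball of radius $\alpha$, restricted to $c$. Hence the restriction of $e_s^\top G$ belongs to that sum.

For (P4), let $\mathbb B$ be the $\ell_1$ unit ball. On $k$ stages, writing and the same separation argument give
$$Gz\in K\,\mathcal Ky+(2S^2)^{-1}\mathbb B .$$
This holds first for distributions $z$, and then for signed $z$ by convexity and symmetry.

We claim that on $ik$ stages, $Gz\in\kappa_i\mathcal Ky+2^{-i}\mathbb B$, where $\kappa_0=0$ and $\kappa_i=S^2K+\kappa_{i-1}/2$. Split $G$ into at most $S^2$ products $G''G'$, with $G'$ on the first $k$ stages. Write $G'z=KQy+e$ with $\|e\|\le1/(2S^2)$. Each lane meeting the support of $e$ is $f_u(c)$ for some word $u$, and it carries the distribution $T_uy$. Apply the inductive claim to the part of $e$ on that lane, with $T_uy$ in place of $y$, and sum. This proves the claim, and $\kappa_i\le K_1$. ∎

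From now on we use the *joint system* $M\oplus M'$. It has $2S$ states, block-diagonal moves, and one copy of the lanes for each model. A test runs the same procedure in both models. Equation (B.1) holds in the joint system, with image size $2r$. Properties (P1)–(P4) also hold, since each concerns one model at a time.

Let $\ell\le2S$ be the number of lanes, and let $q=\ell^\ell$ bound the number of lane maps. Let $\Pi_c$ project onto lane $c$, and put $\Pi=\sum_c\Pi_c$.

### B.2 Cutting one lane

A *cut* on $I$ is a product $QT_uP$ over three consecutive subintervals, where $P,Q$ are tests and $|u|\ge|I|-4qL$. Signed read-and-write replacements are also used to cut quantum circuits (Peng et al., 2020). Here the replacement must preserve the map on all lanes.

**Lemma B.3 (Cutting).** *Let $|I|\ge(4q+2)L$, let $G\in\mathcal K(I)$ be pure with map $f$, and let $c$ be a lane. There is an $O(1)$-combination $\widetilde G$ of cuts, each pure with map $f$, such that $\|(G-\widetilde G)\Pi_c\|=O(\alpha)$.*

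*Proof.* Put $n=2q$. Partition $I$, in time order, into $I_1,\dots,I_n$, a middle interval, and $I_n',\dots,I_1'$. All but the middle have length $L$. By Lemma B.1, we may assume that $G$ is a product of pure tests on these intervals. Write $G_i,f_i$ for the test and map on $I_i$, and $G_i',f_i'$ for those on $I_i'$.

*Step 1: choosing where to read and write.* Let
$$F_j=\{f'_1\cdots f'_j\,m\,f_j\cdots f_1\},$$
where $m$ ranges over maps of words on the stages not covered by the other factors. These sets decrease in $j$, contain $f$, and have at most $q$ elements. So $F_j=F_{j+2}$ for some $0\le j\le n-2$.

Let $g,g'$ be maps of arbitrary words on $I_{j+1},I'_{j+1}$. The set
$$\{f_1'\cdots f_j'\,g'\,(f'_{j+2}\,m\,f_{j+2})\,g\,f_j\cdots f_1\}\tag{B.2}$$
is contained in $F_j$. By (B.1), its size equals that of $\{f'_{j+2}mf_{j+2}\}$, whatever $g,g'$ are. Taking $(g,g')=(f_{j+1},f'_{j+1})$ shows that this size is $|F_{j+2}|$. Hence the set (B.2) is all of $F_j$, and it contains $f$.

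Fix words $v,v'$ on $I_{j+2},I'_{j+2}$ with maps $f_{j+2},f'_{j+2}$. For all $g,g'$, we have found a word $u(g,g')$ on the stages between $I_{j+1}$ and $I'_{j+1}$ that restores the total map to $f$. It begins with $v$ and ends with $v'$.

*Step 2: the replacement.* Write $G=Z\,G'_{j+1}\,W\,G_{j+1}\,X$, where $X,W,Z$ collect the remaining factors. Under these maps, let $c$ occupy the lanes $c_1,c_2$ before and after $I_{j+1}$, and $c_3,c_4$ before and after $I'_{j+1}$. Put $y=y(v',c_3)$.

For each $s\in c_2$, (P3) and (P4) give tests $P_s,Q_s$ such that, up to error $\alpha$,
$$e_s^\top G_{j+1}\Pi_{c_1}\approx K_1\mathbf 1^\top P_s\Pi_{c_1},\qquad G'_{j+1}We_s\approx K_1Q_sy .\tag{B.3}$$
Split them into pure parts $P_{s,g}$ and $Q_{s,g'}$. Discard the parts with $g'(c_3)\ne c_4$. This projects $Q_sy$ onto $c_4$, which does not increase the error. Define
$$\widetilde G=K_1^2\sum_{s,g,g'}Z\,Q_{s,g'}\,T_{u(g,g')}\,P_{s,g}\,X .$$
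Every term is a cut with map $f$.

In any term, let $c_3'$ be the lane that $c$ occupies after $v'$. Both $c_3'$ and $c_3$ belong to $\operatorname{Im}f'_{j+2}$, and $f_1'\cdots f_j'g'$ sends both to $f(c)$. So $c_3'=c_3$ by (B.1). For $x$ on $c$ with $\|x\|\le1$, (P2) now gives
$$\widetilde Gx=\sum_{s\in c_2}Z\,(K_1Q_sy)\,(K_1\mathbf 1^\top P_sXx)+O(\alpha).$$
By (B.3), this equals $Gx+O(\alpha)$. ∎

### B.3 Cutting all lanes

**Lemma B.4 (Common replacement).** *Consider a product of pure tests with $\ell$ marked factors $G_1,\dots,G_\ell$. Suppose that for every $i$ and lane $c$, some $O(1)$-combination of substitutes approximates $G_i$ on $c$ within $O(\alpha)$. Suppose each substitute is a pure test with the same map as $G_i$. Then, on the range of $\Pi$, the product is within $O(\alpha)$ of an $O(1)$-combination of products in which at least one marked factor is substituted.*

*Proof.* Number the lanes at the start of the product $1,\dots,\ell$. Choose the approximation $\widetilde G_i$ for the lane that lane $i$ occupies on reaching $G_i$.

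Replace every marked factor by $G_i-\widetilde G_i$. All factors still have norm $O(1)$ and move the lanes as before. The $i$th marked factor has norm $O(\alpha)$ on the image of lane $i$. So the new product has norm $O(\alpha)$ on every lane. Expand it. The term without substitutes is the original product. ∎

**Proposition B.5 (Few short windows).** *Every $G\in\mathcal K([H])$ is within $H^{O(1)}\alpha$ of an $H^{O(1)}$-combination of* sparse *tests. A sparse test is a product of tests on $O(1)$ windows, of total length $O(L)$, and kernels of words on the remaining intervals.*

*Proof.* Assume $H>L$, since otherwise $G$ is sparse. Split off the first $L$ stages as one window, using Lemma B.1. By (P1), inserting $\Pi$ after that window costs $O(\alpha)$. It remains to treat a test on $[L+1,H]$ acting on the range of $\Pi$. All tests preserve this range.

A *pattern* is a product in which windows, carrying tests, alternate with *gaps*, carrying words of length at least $2L$. Its *size* is its total window length. We start with one window. Each of the following two operations replaces a pattern by an $O(1)$-combination of patterns, with error $O(\alpha)$.

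*Shortening.* Suppose there are at most $\ell+1$ windows and the size is
$$N\ge2\ell(\ell+1)(4q+3)L .$$
Divide the longest window into $\ell$ segments, each of length at least $\lfloor N/(\ell(\ell+1))\rfloor$. Apply Lemmas B.1, B.3 and B.4. Every resulting pattern contains at least one new cut. It has at most $2\ell+1$ windows and size at most
$$\Bigl(1-\frac1{2\ell(\ell+1)}\Bigr)N .$$

*Removing a window.* Suppose there are between $\ell+2$ and $2\ell+1$ windows. Split all their tests into pure parts, and choose $\ell$ windows other than the first and last. Extend each chosen window by $L$ stages into both neighboring gaps. The extensions are disjoint, and each carries an operator $T_{v'}G_iT_v$.

Let $u$ be a word with the same map as $G_i$. For a lane $c$, put $y=y(v,f_v(c))$ and $\lambda=\mathbf 1^\top G_iy\in[-1,1]$. The vector $(G_i-\lambda T_u)y$ lies on one lane and has sum zero. Two applications of (P2) give
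$$\|(T_{v'}G_iT_v-\lambda T_{v'}T_uT_v)\Pi_c\|=O(\alpha).$$
By Lemma B.4, we obtain patterns with fewer windows and no larger size.

One shortening and at most $\ell$ removals restore the bound of $\ell+1$ windows, while reducing the size by a fixed factor. After $O(\log H)$ such rounds, every pattern has size $O(L)$. Each round multiplies the coefficient total by a constant that does not depend on $\alpha$. The total is therefore $H^{O(1)}$, and the accumulated error is $H^{O(1)}\alpha$. ∎

### B.4 Running sparse tests with the logger

The next lemma adapts the counting of critical layers in regular branching programs (Braverman et al., 2014).

**Lemma B.6 (Steering).** *Fix a word on an interval. Its lane map can be realized by following any logger and overriding it at no more than $(k_0+1)q$ stages. The overrides depend only on previous actions.*

*Proof.* Let $F_t$ be the set of total lane maps that remain attainable, given the actions before stage $t$. These sets decrease in $t$. Follow the logger if every action keeps the desired map attainable. Otherwise force an action that does.

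At a forced stage $t$, some action $a$ would leave a proper subset $F^a\subsetneq F_t$. Suppose at least $k_0$ stages follow, and let $w$ be the word actually played on the next $k_0$. By (B.1), the number of maps attainable after $w$ does not depend on the actions before $w$. Hence $|F_{t+k_0+1}|\le|F^a|<|F_t|$.

Each residue class modulo $k_0+1$ thus contains at most $q-1$ such stages, and at most one further forced stage near the end. ∎

For an entry action $a$, put $x_a=(\mu_a,-\mu'_a)$. Also put $\varphi_1=(\rho,\rho')$ and $\varphi_0=\mathbf 1-\varphi_1$.

**Lemma B.7 (Simulation).** *Every sparse test $G$ satisfies $|\varphi_i^\top Gx_a|\le C_A^{O(L)}\Delta_b+O(\alpha)$ for $i\in\{0,1\}$.*

*Proof.* Run the following procedure in both models. Enter with $a$, and run the prescribed test in each window. In a gap of length at most $2L$, play the prescribed word. In a longer gap, play its first $L$ and last $L$ actions. Between them, follow the logger, using Lemma B.6 to match the lane map of the prescribed middle word. Output the product of the window weights and $\mathbf 1\{Y=i\}$.

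Condition on the entire past and the hidden state $s$ at the start of a long gap with word $u$. By (P1), the state is in a lane after $L$ stages, except with probability $\alpha$. From there, the procedure and the prescribed word reach the same lane before the last $L$ stages. By (P2), their final state laws are both within $\alpha$ of the same distribution. So the procedure's conditional final law is $T_ue_s+O(\alpha)$.

The windows use no earlier observations. Backward induction over the $O(1)$ windows and gaps therefore shows that the difference between the two expected outputs is $\varphi_i^\top Gx_a+O(\alpha)$.

For each value of its private randomness, the procedure departs from the logger at $O(L)$ stages of any trajectory. Its product of action probabilities is thus at most $C_A^{O(L)}$ times the logger's. The two expected outputs differ by at most $2C_A^{O(L)}\Delta_b$. The factor two is absorbed because we may assume $C_A\ge2$; otherwise there is only one action. ∎

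**Proof of Theorem 4.1(i).** For any policy and event, the difference between the event's probabilities in the two models has the form
$$\sum_a\pi(a)\sum_{i\in\{0,1\}}\varphi_i^\top G_{a,i}\,x_a,\qquad G_{a,i}\in\mathcal K([H]).$$
Proposition B.5 and Lemma B.7 give
$$\Delta_*\le H^{O(1)}\bigl(\alpha+C_A^{O(L)}\Delta_b\bigr).\tag{B.4}$$
Since $L=O(\log(1/\alpha))$, the right side is at most $H^{c_1}(\alpha+\alpha^{-c_1}\Delta_b)$ for a constant $c_1$. Take $\alpha=\frac12\Delta_b^{1/(c_1+1)}$, or let $\alpha\to0$ if $\Delta_b=0$. ∎

## C Complete proof of the lower bound for other libraries

In C.1 and C.2, words are sequences of kernels from the closure $\overline{\mathcal T}$ of $\{T_B:B\in\mathcal L\}$. Write $w(s)$ for the support of column $s$ of the product. The *width* of $w$ is the largest number of states whose sets $w(s)$ are pairwise disjoint. A word's width is at most that of any of its factors. Let $r$ be the minimum width.

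A nonempty word $e$ is *idempotent* if $e^2$ has the same supports as $e$. We use three standard facts.

- Every nonempty word has an idempotent power.
- Every sufficiently long word has an idempotent factor. To see this, color pairs of positions by the supports of the factor between them, and take a monochromatic triangle.
- Let $e$ be idempotent, with recurrent classes $E_i$. Then $e(s)=E_i$ for $s\in E_i$. Every $e(s)$ contains some class and contains each class it meets. So the width of $e$ is its number of recurrent classes.

### C.1 Unequal widths give a hold and a reset

**Lemma C.1.** *If arbitrarily long words have width greater than $r$, the conclusion of Theorem 4.1(ii) holds.*

*Proof.* Take an idempotent word $e$ of width $R>r$ and a word $v$ of width $r$. Passing to a power, assume $|e|\ge|v|$. Mark $|v|$ consecutive positions of $e$.

Change the next marked letter to the corresponding letter of $v$, obtaining $e'$. Let $f=(ee'e)^m$ be an idempotent power. If $f$ still has width $R$, repeat with $f$ in place of $e$, keeping the marks in one copy of $e'$. The process stops within $|v|$ rounds, since a word containing $v$ has width $r$.

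We obtain words $P=eee$ and $Q=ee'e$ that differ in one letter. The word $e$ has recurrent classes $E_1,\dots,E_R$, while $f=Q^m$ has fewer recurrent classes $J_i$.

At the level of supports, $ef=f$, so $P$ preserves each $J_i$. Also $Q$ maps each $J_i$ onto a class of $f$. Indeed, $Q(J_i)$ is closed under $f$, so it contains a class $J'$. The set $Q^{m-1}(J')\subseteq J_i$ is nonempty and closed under $f$, so it equals $J_i$. Hence $Q(J_i)=f(J')=J'$.

Build a two-action POMDP from repeated muted copies of $P$. At the differing letter, the second action selects $Q$. Elsewhere the actions agree. To obtain length exactly $H$, begin with a suffix of $P$, entered at a state leading into the desired $E_i$. The target always selects $P$. Under the uniform logger, each group of $m$ copies equals $f$ with probability $2^{-m}$, independently.

*Case 1: two classes $E_1,E_2$ lie in one $J_i$.* Start one model in each, and take $\rho=\mathbf 1_{E_1}$. Then $\Delta_*=1$. After each copy, the difference of the state laws has sum zero and lies on one class of $f$. Each occurrence of $f$ contracts it by a fixed factor, because $f$ is strictly positive on each class. So $\Delta_b\le e^{-\Omega(H)}$.

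*Case 2: otherwise.* By counting, some class $E_1$ lies in no $J_i$. It is then disjoint from $J=\bigcup_iJ_i$, since each $J_i$ is closed under $e$. Start both models in $E_1$, with $\rho=\mathbf 1_{E_1}$ in one and $\rho=0$ in the other. Again $\Delta_*=1$. Both $P$ and $Q$ preserve $J$, and each occurrence of $f$ moves at least a fixed fraction of the remaining mass into $J$. So $\Delta_b\le e^{-\Omega(H)}$.

Finally, approximate each kernel within $e^{-H}/H$ by the kernel of a muted move of $\mathcal L$. This changes every trajectory law by at most $e^{-H}$. ∎

### C.2 Equal widths give lanes

The construction resembles the stability relation for deterministic automata (Culik et al., 2002).

**Lemma C.2.** *Suppose all words of length at least $k_0$ have width $r$. Then there are a lane system and an integer $k_1$ with the following properties. From any state, every product of $k_1$ kernels leaves mass at most $1/4$ outside the lanes. It also shrinks zero-sum vectors on a lane by a factor $1/4$.*

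*Proof.* Fix an idempotent $e$ of length at least $k_0$, with classes $E_1,\dots,E_r$. For every word $u$, possibly empty, the sets $eu(E_i)$ are pairwise disjoint. To see this, take $r$ states witnessing the width of $eue$. Their images under $e$ are disjoint, so each contains a different $E_i$.

Let $X$ be the set of states $s$ such that, for every $u$, the set $eu(s)$ contains exactly one class. Call its index $\iota(u,s)$. By the preceding paragraph, $X$ contains every $E_i$, and $\iota(u,\cdot)$ separates different $E_i$.

Put $s,s'\in X$ in the same lane if $\iota(\cdot,s)=\iota(\cdot,s')$. If $s\in X$ and $t\in T(s)$, then $eu(t)\subseteq euT(s)$. So $t\in X$ and $\iota(u,t)=\iota(uT,s)$. Each kernel therefore sends each lane into one lane.

Let $|w|\ge k_0$ and pick $t_i\in E_i$. The sets $w(t_i)$ lie in $r$ different lanes. Every $w(s)$ meets one of them, since otherwise the width would exceed $r$. Hence $w$ maps the lanes onto exactly $r$ lanes, and every $w(s)$ meets $X$.

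If $s,s'$ share a lane, then $w(s)$ and $w(s')$ lie in one lane. Both avoid the same $r-1$ sets $w(t_i)$. They must intersect, again because the width is $r$.

The mass sent into $X$ and the overlap of two such columns are continuous and positive on the compact set $\overline{\mathcal T}^{\,k_0}$. They are therefore bounded below. Take $k_1$ to be a large multiple of $k_0$. ∎

If $T$ shrinks zero-sum vectors on a lane by a factor $\lambda\le1$, then every $z$ on that lane satisfies
$$\|Tz\|\le\lambda\|z\|+(1-\lambda)|\mathbf 1^\top z| .\tag{C.1}$$
This follows by splitting $z$ into a zero-sum part of norm $\|z\|-|\mathbf 1^\top z|$ and a part of norm $|\mathbf 1^\top z|$.

### C.3 Proof of Theorem 4.1(ii)

By Lemma C.1, we may assume that Lemma C.2 applies. Since $\mathcal L$ is not regular, there is an $A$ with the following property. For every $H$, some block with $H$ stages and $A$ actions violates absorption, reading or writing for these lanes, with $K=1/\gamma=2^H$.

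At every stage, add a muted copy of the first action. This leaves $V$ unchanged, since a policy can already ignore an observation. Use the uniform logger, and divide the stages into $n=\lfloor H/k_1\rfloor$ groups of length $k_1$ and a remainder. Each group uses only the added action with probability $p=(A+1)^{-k_1}$, independently. In each model below, all entry actions use the same law.

**Absorption fails.** Start both models at the offending state. Let $\rho$ be the indicator of the complement of the lanes in one model, and zero in the other. Then $\Delta_*\ge1/2$ and $\Delta_b\le(1-3p/4)^n$.

**Reading fails.** Take the models of Lemma A.2, whose difference $z$ lies on one lane. Let $N_i=\sum_w\pi_b(w)\|B(w)z\|$, summed over transcripts of the first $i$ groups. By (C.1) and $\operatorname{Obs}(z)\le2\gamma$,
$$N_{i+1}\le(1-p)N_i+p(N_i/4+2\gamma).$$
Hence $\Delta_b\le N_n\le2(1-3p/4)^n+3\gamma$, while $\Delta_*\ge1/(8S)$.

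**Writing fails.** There are distributions $x,y$ on one lane, and a vector $\varphi$ with $\|\varphi\|_\infty=1$, such that
$$V(\varphi,x)>1/(2S^2),\qquad V(\varphi,y)\le\gamma .$$
Start both models at $x$, with $\rho=(\mathbf 1\pm\varphi)/2$. Then $\Delta_*=V(\varphi,x)$.

Let $W_i(z)=\sum_w\pi_b(w)|\varphi^\top B(w)z|$, summed over transcripts of all stages after group $i$. This is a seminorm, and $\Delta_b=W_0(x)$. Let $v_i$ be its maximum over $\|z\|\le1$, with $z$ on a lane reachable in $i$ groups from the initial lane. Then $v_n\le1$.

Such a lane carries $T_uy$ for some action sequence $u$. Let $T$ be the kernel of the next group when it uses only the added action. We have $W_{i+1}(TT_uy)\le V(\varphi,y)\le\gamma$. The vector $z-(\mathbf 1^\top z)T_uy$ has sum zero and norm at most two. Therefore $W_{i+1}(Tz)\le v_{i+1}/2+\gamma$.

Any other action sequence in that group contributes at most $v_{i+1}$, after summing over observations. Thus
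$$v_i\le(1-p/2)v_{i+1}+p\gamma,$$
and $\Delta_b\le(1-p/2)^n+2\gamma$.

In all three cases, $\Delta_*$ is bounded below and $\Delta_b\le e^{-\Omega(H)}$. ∎

## D Proof of Corollary 4.3

A library with a hard family is not regular, by Theorem 4.1(i). So Lemma C.1 shows that regularity requires equal widths for all sufficiently long words.

**(a)** For deterministic kernels, width is image size, which gives necessity. Conversely, take the singletons as lanes. The three properties of Definition 3.2 are immediate. Moreover, (P1)–(P4) hold with $\alpha=0$, $L=k_0$ and $K_1=1$. The rest of Appendix B uses only these properties and (B.1). So (B.4) holds with $\alpha=0$, giving $\Delta_*\le H^c\Delta_b$.

**(b)** Take the types as lanes. Absorption is immediate. Since $\sum_o\|D_oTz\|=\|Tz\|$, iterating (C.1) over $k$ stages gives
$$\operatorname{Ret}(x)\le(1-\eta)^k\|x\|+\operatorname{Obs}(x).$$
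This proves reading for large $k$.

For writing, let $\|\varphi\|_\infty\le1$ and $\kappa=2S/\eta$. First suppose $x\le\kappa y$ entrywise. We claim that on at least $n$ stages,
$$V(\varphi,x)\le\kappa V(\varphi,y)+\kappa(1-\eta)^{n/2}.\tag{D.1}$$

Run any policy from $y$, and let $\xi\in[0,\kappa]$ be the ratio $x/y$ at the initial state. Let $Z_t$ be the expectation of $\xi$ given the transcript $w_t$ and the current state.

A transition multiplies $\mathbb E\operatorname{Var}(Z_t\mid w_t)$ by at most $1-\eta$. This is the standard contraction of $\chi^2$-divergence. Indeed, one step followed by its time reversal is a reversible chain whose columns are within total variation $1-\eta$. Its nontrivial eigenvalues are therefore at most $1-\eta$.

Given the action, the observation depends only on the new state. It leaves $Z_t$ unchanged and cannot increase the expected conditional variance. With $\bar Z(w)=\mathbb E[\xi\mid w]$ and $Z$ the final value of $Z_t$, we obtain
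$$\sum_w\pi(w)\|B(w)x-\bar Z(w)B(w)y\|=\mathbb E|Z-\bar Z|\le\kappa(1-\eta)^{n/2}.$$
This proves (D.1).

Now let $x,y$ be arbitrary distributions on one type, and run $2n$ stages from $x$. Let $y_t$ be obtained from $y$ by applying the kernels of the first $t$ actions played, without conditioning. Call a state *good* if its $y_t$-mass is at least $1/\kappa$. Good states have total $y_t$-mass at least $1-\eta/2$.

Given the past and the action, the next state's law is within total variation $1-\eta$ of $y_t$. The next state is therefore good with probability at least $\eta/2$. Decompose according to the first good time $t\le n$, the transcript so far, and the state $s$ at that time. Apply (D.1) to $e_s\le\kappa y_t$ on the remaining stages. There $V(\varphi,y_t)$ is at most the original $V(\varphi,y)$. Hence
$$V(\varphi,x)\le\kappa V(\varphi,y)+\kappa(1-\eta)^{n/2}+(1-\eta/2)^n,$$
which proves writing for large $n$.

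**(c) and (d)** Permutation libraries are regular by (a). For $S=2$, $|\det T|$ is the total variation distance between the columns. So $\sup_T|\det T|<1$ is case (b) with one type.

In every remaining case, $\overline{\mathcal T}$ contains both a permutation and a kernel that is not a permutation. All powers of the first have width $S$, and the second has smaller width. Lemma C.1 applies. ∎
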